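# Consistent Rules and Dominant Matchings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider bipartite graphs with strict, possibly incomplete, preference lists. A *rule* selects a nonempty set of matchings in every such instance. It is *consistent* if a selected matching remains selected after some matched pairs and unmatched vertices leave. We show that every anonymous and consistent rule that selects only popular matchings selects either all stable matchings or all dominant matchings.

More generally, for every $k\ge2$, the minimal anonymous and consistent rules of unpopularity factor below $k$ are exactly the rules of $\ell$-level matchings for $\ell=1,\dots,k$. These are the matchings underlying Kavitha's size-popularity tradeoff. In fact, an anonymous, consistent and Pareto optimal rule contains one of the level rules as soon as it rejects the unique perfect matching of a single instance. We also give four axioms, not including anonymity, whose only solutions are the stable rule and the dominant rule.

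## 1 Introduction

An *instance* is a bipartite graph $G=(A\cup B,E)$ in which each vertex ranks its neighbors strictly. The vertices in $A$ are men and those in $B$ are women, drawn from two fixed infinite pools. We write $M(v)$ for the partner of $v$ in a matching $M$, and $V(M)$ for the set of matched vertices. A vertex compares two matchings by its partners in them, and being unmatched is its worst outcome.

Let $\phi(M,N)$ be the number of vertices that prefer $M$ to $N$. The matching $M$ is *popular* if $\phi(M,N)\ge\phi(N,M)$ for all matchings $N$. Two subclasses of popular matchings are nonempty in every instance. The first consists of the *stable* matchings [4, 6], which have no *blocking edge*, that is, no edge whose endpoints prefer each other to their assignments. The second consists of the *dominant* matchings of Cseh and Kavitha [1]. These are the popular matchings $M$ with $\phi(M,N)>\phi(N,M)$ whenever $|N|>|M|$.

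Cseh and Kavitha proved that every edge of a popular matching lies in a stable or a dominant matching. They also remarked that the known efficient algorithms for popular matchings return only matchings of these two kinds. We ask why these two classes keep appearing. Could there be a third class that is always nonempty? Could a suitable subclass of dominant matchings do equally well?

To make this precise, we need a condition that connects the choices made in different instances. We use consistency, which is standard in the theory of allocation rules [15, 16].

**Definition 1.** A *pattern* is a pair $(G,M)$, where $M$ is a matching in the instance $G$. Suppose a vertex set $X$ contains the partner of each of its matched vertices. Then the *restriction* of $(G,M)$ to $X$ is the pattern $(G[X],M[X])$, with the inherited preferences. A pattern *contains* another if one of its restrictions is isomorphic to it. Isomorphisms preserve sides, edges, preferences and the matching.

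**Definition 2.** A *rule* $\mathcal R$ assigns to every instance $G$ a nonempty set $\mathcal R(G)$ of matchings. It is *anonymous* if it is invariant under isomorphisms. It is *consistent* if $M\in\mathcal R(G)$ implies $M[X]\in\mathcal R(G[X])$ for every restriction. A rule $\mathcal R$ *contains* $\mathcal R'$ if $\mathcal R(G)\supseteq\mathcal R'(G)$ for all $G$.

Popular, stable and dominant matchings each form an anonymous and consistent rule. The rules that select only popular matchings will be called *popular rules*.

We will also consider rules that relax popularity. The *unpopularity factor* [13] of $M$ is
$$u(M)=\max_{N\ne M}\ \phi(N,M)/\phi(M,N),$$
where a zero denominator gives $\infty$ and the maximum of an empty set is $0$. So $M$ is popular exactly when $u(M)\le1$, and *Pareto optimal* exactly when $u(M)<\infty$. A rule has *factor below $k$* if $u(M)<k$ for every matching that it selects.

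The paths $P_k$ in Fig. 1 show the conflict between size and popularity.

$$b_0 \;-\; a_0 \;=\; b_1 \;-\; a_1 \;=\; b_2 \;-\;\cdots\;-\; a_{k-1}\;=\; b_k\;-\;a_k$$

**Fig. 1.** The path $P_k$, for $k\ge1$. The double edges form the matching $I_k$, and their endpoints rank each other first. The single edges form the unique perfect matching $O_k$. In an election between the two, $I_k$ gets $2k$ votes and $O_k$ gets 2, so $u(O_k)\ge k$. The only popular matchings of $P_1$ are the stable matching $I_1$ and the dominant matching $O_1$.

Kavitha [8] traded popularity for size by letting each man go through his list up to $\ell$ times in the Gale-Shapley algorithm. The conditions that this algorithm guarantees define a rule $\mathcal L_\ell$, the rule of *$\ell$-level matchings* (see Section 2). Here $\mathcal L_1$ is the stable rule and $\mathcal L_2$ is the dominant rule.

**Our contribution.** Our first theorem answers the questions above.

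**Theorem 1.** *Every anonymous and consistent popular rule contains the stable rule or the dominant rule.*

The next theorem singles out these two rules exactly, and it does not assume anonymity.

**Theorem 2.** *The stable rule and the dominant rule are the only rules $\mathcal R$ with the following four properties.*

1. *$\mathcal R$ is popular.*
2. *$\mathcal R$ is consistent.*
3. *If $M\in\mathcal R(G)$ and $e$ is an edge outside $M$, then $M\in\mathcal R(G-e)$.*
4. *In each instance $G$, all matchings in $\mathcal R(G)$ have the same size.*

Our main result makes no reference to elections in its hypotheses.

**Theorem 3.** *Let $\mathcal R$ be an anonymous and consistent rule that selects only Pareto optimal matchings, and let $k\ge1$. Suppose some instance on $2k+2$ vertices has a unique perfect matching that $\mathcal R$ does not select. Then $\mathcal R$ contains $\mathcal L_\ell$ for some $\ell\in\{1,\dots,k\}$.*

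The hypothesis on perfect matchings cannot be dropped: the Pareto optimal maximum matchings form an anonymous and consistent rule that contains no $\mathcal L_\ell$.

**Corollary 1.** *Let $k\ge2$ be an integer.*

- (i) *Every anonymous and consistent rule of factor below $k$ contains one of $\mathcal L_1,\dots,\mathcal L_k$. These are exactly the minimal such rules.*
- (ii) *Among these rules, consider those whose matchings always have size more than $(k-1)/k$ times the maximum, in instances with at least one edge. The rule $\mathcal L_k$ is one of them and is contained in all of them.*
- (iii) *Let $f$ be any function that picks a matching $f(G)$ with $u(f(G))<k$ in every instance $G$. Then there is an $\ell\le k$ such that every $\ell$-level pattern is contained in some pattern $(G,f(G))$.*

Part (iii) assumes neither anonymity nor consistency of $f$, and it places no bound on running time. Suppose an algorithm has bounded unpopularity factor and also guarantees some property that is preserved by restriction and isomorphism. Then, for some $\ell$, all $\ell$-level matchings already have that property.

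The proofs use two constructions.

- For Theorems 1 and 2, we combine any stable pattern and any dominant pattern into one instance of linear size. Every popular matching of this instance contains one of the two patterns. The proof uses the decomposition of popular matchings from [1].
- For Theorem 3, we construct a random instance with a Ramsey-type property. Its vertices lie on a line and its edges correspond to intervals. A matching that is close to perfect has many disjoint intervals, and these produce every small pattern with a unique perfect matching. A matching that is far from perfect either produces the same patterns or yields a chain of overlapping intervals, which serve as the levels.

**Related results.** Maximum size popular matchings were first computed by Huang and Kavitha [7]. The $\ell$-level algorithm and its guarantees on size and unpopularity factor are due to Kavitha [8], who later used levels to study popularity among maximum matchings [9]. Faenza, Kavitha, Powers and Zhang [3] showed that it is NP-hard to decide whether an instance has a popular matching that is neither stable nor dominant. That result concerns the search for exceptional popular matchings. It leaves open which classes of popular matchings are always nonempty.

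For balanced markets with complete lists, Sasaki and Toda [15] characterized stability by anonymity, Pareto optimality, consistency and *converse consistency*. The last axiom builds a matching up from its small restrictions. Their result was extended to incomplete lists in [14] and to a class of roommates markets in [11]. Toda [17] showed that no proper subrule of the stable rule is consistent. Our guards in Section 3 follow the "bracing" method behind such results [16]: one adds agents until a desired outcome is forced. For one-sided preferences, Ergin [2] related consistency to serial dictatorships, and Kondratev and Nesterov [12] characterized popularity through restrictions to three agents.

We do not assume converse consistency, and we know of no earlier axiomatic characterization of dominant or $\ell$-level matchings. Incomplete lists are essential to our classification. With complete lists, every stable matching is an $\ell$-level matching for every $\ell$, so the rules $\mathcal L_\ell$ with $\ell\ge2$ do not appear as new minimal rules.

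**Organization of the paper.** Section 2 defines the level rules and collects the facts that we need. Theorems 1 and 2 are proved in Section 3. Theorem 3 and Corollary 1 are proved in Section 4.

## 2 A characterization by levels

Let $M$ be a matching in $G$. Each endpoint of an edge $(a,b)\notin M$ votes $+$ if it prefers the other endpoint to its assignment in $M$, and $-$ otherwise. Set $\mathrm{wt}_M(a,b)=1$ if the votes are $(+,+)$, set it to $-1$ if they are $(-,-)$, and set it to $0$ if they differ. Edges of $M$ get weight $0$.

**Definition 3.** An *$\ell$-leveling* of $M$ is a function $\lambda:A\cup B\to\{0,\dots,\ell-1\}$ such that:

- partners in $M$ have the same level;
- unmatched women have level $0$ and unmatched men have level $\ell-1$;
- $\lambda(b)-\lambda(a)\ge \mathrm{wt}_M(a,b)$ for every edge $(a,b)$, where $a\in A$ and $b\in B$.

We let $\mathcal L_\ell(G)$ be the set of matchings that have an $\ell$-leveling.

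Lemmas 1 and 2 are essentially from [8]. The proof of Lemma 2 is the LP duality argument for popularity that goes back to [10]. We include both proofs since we need the statements for all $\ell$-level matchings.

**Lemma 1.** *$\mathcal L_\ell$ is an anonymous and consistent rule that satisfies property 3 of Theorem 2. An augmenting path with respect to $M\in\mathcal L_\ell(G)$ has at least $\ell$ edges of $M$. Hence $|M|$ is at least $\ell/(\ell+1)$ times the size of a maximum matching.*

*Proof.* A leveling remains valid under isomorphisms, restrictions and the deletion of edges outside $M$.

To see that $\mathcal L_\ell(G)\neq\emptyset$, let each man propose down his list at level $0$, then again at level $1$, and so on up to level $\ell-1$. A woman compares proposals first by level, higher being better, and then by her list. Give each matched pair the level of its proposal, and give unmatched vertices the levels in Definition 3.

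Let $(a,b)\notin M$ and $\lambda(a)=i$. If $i\ge1$, then $b$ rejected $a$ at level $i-1$, so $\lambda(b)\ge i-1$. If $\lambda(b)=i-1$, then $b$ prefers her partner to $a$. Also $a$ never proposed to her at level $i$, so the votes are $(-,-)$. If $\lambda(b)=i$ and $a$ votes $+$, then $b$ rejected him at level $i$, so she votes $-$. Thus $\lambda$ is a leveling.

Now take an augmenting path with $m$ edges of $M$, and sum the inequalities of Definition 3 over its other edges. The left side telescopes to $-(\ell-1)$. If $m=0$, then the right side is $1$, which is impossible. Otherwise the first and last edges have weight at least $0$, so the right side is at least $-(m-1)$. Hence $m\ge\ell$. ∎

**Lemma 2.** *Let $\lambda$ be an $\ell$-leveling of $M$ and let $t=\max(1,\ell-1)$. For every matching $N$,*
$$\phi(N,M)-t\,\phi(M,N)\ \le\ -(\ell-1)\,|V(N)\setminus V(M)|\;-\;2\sum_{(a,b)\in N}\big(\lambda(b)-\lambda(a)-\mathrm{wt}_M(a,b)\big).$$
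*In particular, $u(M)\le t$.*

*Proof.* Give a vertex the score $1$ if it prefers $N$, the score $-t$ if it prefers $M$, and the score $0$ otherwise. The left side is the total score. Put $\pi(a)=\ell-1-2\lambda(a)$ for men and $\pi(b)=2\lambda(b)-(\ell-1)$ for women.

The endpoints of an edge $(a,b)\in N$ together score at most
$$2\,\mathrm{wt}_M(a,b)=\pi(a)+\pi(b)-2\big(\lambda(b)-\lambda(a)-\mathrm{wt}_M(a,b)\big).$$
A vertex $v\in V(M)\setminus V(N)$ scores $-t\le\pi(v)$. Finally, $\pi$ sums to $0$ over $V(M)$ and equals $-(\ell-1)$ outside $V(M)$. Adding up proves the inequality. ∎

Clearly $\mathcal L_1$ is the stable rule. By Lemma 2, every 2-level matching is dominant. Conversely, every dominant matching has a 2-leveling, namely the function $f$ of [1, Section 3 and Claim 1]. So $\mathcal L_2$ is the dominant rule. Lemma 2 with $\ell=2$ also gives the following.

**Corollary 2.** *Let $M$ be dominant with 2-leveling $\lambda$, and let $N$ be popular. Then $V(N)\subseteq V(M)$, and $\mathrm{wt}_M(a,b)=\lambda(b)-\lambda(a)$ for every $(a,b)\in N$. In particular, all dominant matchings match the same vertices.*

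All stable matchings also match the same vertices [5].

**Lemma 3.** *In $P_k$, we have $O_k\in\mathcal L_\ell(P_k)$ if and only if $\ell>k$, and $I_k\in\mathcal L_\ell(P_k)$ if and only if $\ell\le k$. Hence no level rule contains another.*

*Proof.* Each edge $(a_{i-1},b_i)$ blocks $O_k$. So the levelings of $O_k$ are those in which the levels of the pairs $(a_0,b_0),\dots,(a_k,b_k)$ strictly increase. This proves the first statement.

For $I_k$, the condition $\ell\le k$ is necessary by Lemma 1. When it holds, giving $(a_{i-1},b_i)$ the level $\min(i-1,\ell-1)$ yields a leveling. For $k<\ell$, the matchings $I_k$ and $O_k$ thus separate $\mathcal L_k$ and $\mathcal L_\ell$ in both directions. ∎

We will use two more results of Cseh and Kavitha.

**Theorem 4 (from [1], Lemma 1 and Section 4).** *Let $M$ be a popular matching.*

1. *$M$ is dominant if and only if it has no augmenting path that is free of $(-,-)$ edges.*
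2. *There are sets $A_0,A_1$ of matched men, with partner sets $B_0=M(A_0)$ and $B_1=M(A_1)$, such that:*
   - *every blocking edge is in $A_0\times B_1$;*
   - *if $(a,b)$ is an edge whose votes are not $(-,-)$, then $b\in B_0$ implies $a\in A_0$, and $a\in A_1$ implies $b\in B_1$;*
   - *one dominant matching contains all edges of $M$ incident to $A_0\cup A_1$, and one stable matching contains all the other edges of $M$.*

## 3 Popular rules

In this section we show that a popular rule cannot avoid both a stable pattern and a dominant pattern.

**Theorem 5.** *Let $S$ be stable in $G_1$ and let $D$ be dominant in $G_2$. Suppose $G_1$ and $G_2$ are vertex-disjoint and have $n$ vertices in total. Then there is an instance $H$ on at most $3n+14$ vertices such that, for every popular matching $M$ of $H$, at least one of $(G_1,S)$ and $(G_2,D)$ is a restriction of $(H,M)$.*

**The construction of $H$.** Fix a 2-leveling $\lambda$ of $D$. We start with the disjoint union of $G_1$ and $G_2$ and perform four steps.

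1. *Hubs.* For $i=0,1$, add a man $c_i$ and a woman $d_i$ who are adjacent and rank each other first. Give both the level $i$. Let $D^+=D\cup\{(c_0,d_0),(c_1,d_1)\}$.

2. *Guards.* For each vertex $v$ matched in $S\cup D^+$, add a path $v-v'-v''$ with two new vertices. The vertex $v$ ranks $v'$ immediately after its partner, and $v'$ prefers $v$ to $v''$. If $v\in V(D^+)$, then $v'$ and $v''$ get the level of $v$.

   Let $H_1$ consist of $G_1$ and its guards. Let $H_2$ consist of $G_2$, the hubs and their guards, and the guards of $G_2$.

3. *Links.* Join $c_0$ to every woman of $H_1$, and $d_1$ to every man of $H_1$. Join $d_0$ to every level 0 man of $G_2$, and $c_1$ to every level 1 woman of $G_2$. A hub ranks these new neighbors after its partner and its guard. Each of these neighbors ranks the hub first.

4. *Anchors.* Add a woman $z_0$ adjacent to all level 0 men of $H_2$, and a man $z_1$ adjacent to all level 1 women of $H_2$. The anchors are ranked last by their neighbors.

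All unspecified preferences are arbitrary. The number of vertices is at most $n+4+2(n+4)+2=3n+14$. We prove the next two claims at the end of this section.

**Claim 1.** *The only stable matching of $H_1$ is $S\cup\{v'v'':v\in V(S)\}$.*

**Claim 2.** *Every dominant matching of $H$ contains $D^+$.*

*Proof of Theorem 5.* Let $M$ be popular in $H$, and take the sets $A_0,A_1,B_0,B_1$ of Theorem 4.

The edges $(c_0,d_0)$ and $(c_1,d_1)$ join mutual first choices, so they lie in every stable matching. By Claim 2, they also lie in every dominant matching. Every edge of $M$ lies in a stable or a dominant matching, so $M$ uses no other edge at a hub. A popular matching is maximal, so $M$ contains both hub edges. Thus $M$ restricts to a matching of $H_1$.

If this restriction is stable in $H_1$, then Claim 1 shows that $(G_1,S)$ is a restriction of $(H,M)$.

Otherwise some edge $(a,b)$ of $H_1$ blocks $M$. Then $M(a)\in B_0$ and $M(b)\in A_1$, and both these vertices belong to $H_1$. Since $M(a)$ ranks $c_0$ first, the edge $(c_0,M(a))$ is not a $(-,-)$ edge. Hence $c_0\in A_0$ and $d_0\in B_0$. Every level 0 man of $G_2$ ranks $d_0$ first, so all these men are in $A_0$. In the same way, $M(b)\in A_1$ gives $d_1\in B_1$ and $c_1\in A_1$, and so every level 1 woman of $G_2$ is in $B_1$.

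By Theorem 4, all these men and women have the same partners in $M$ as in some dominant matching. By Claim 2, these are their partners in $D$. Every edge of $D$ has a level 0 man or a level 1 woman, so $D\subseteq M$.

Finally, a vertex of $G_2$ that is unmatched in $D$ gained no neighbors in the construction. All its neighbors are matched in $D$, so it is unmatched in $M$. Thus $(G_2,D)$ is a restriction of $(H,M)$. ∎

*Proof of Theorem 1.* Suppose the rule rejects a stable pattern and a dominant pattern. By anonymity we may take them to be vertex-disjoint. The rule selects some popular matching in the instance $H$ of Theorem 5. By consistency it then selects one of the two patterns, a contradiction. ∎

*Proof of Theorem 2.* Both rules have the four properties by Section 2. Now let $\mathcal R$ be any rule with these properties.

Call an instance isomorphic to $P_1$ a *test*. By properties 1 and 4, $\mathcal R$ selects exactly one of the two popular matchings of each test. Call the test *large* if $\mathcal R$ selects the perfect matching, and *small* otherwise.

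Suppose some test $X$ is large, so its stable matching is rejected. By Theorem 5 and consistency, $\mathcal R$ selects every dominant matching in every instance disjoint from $X$. In particular, all tests disjoint from $X$ are large. Every instance is disjoint from one of these tests, so the same argument shows that $\mathcal R$ contains the dominant rule. Symmetrically, if some test is small, then $\mathcal R$ contains the stable rule. It remains to prove equality in both cases.

*Case 1: $\mathcal R$ contains the stable rule.* Suppose $(a,b)$ blocks some $M\in\mathcal R(G)$. Both $a$ and $b$ are matched, by Theorem 4. Restrict to $\{a,b,M(a),M(b)\}$, and delete the edge $(M(b),M(a))$ if it is present. The result is a test in which $\mathcal R$ selects both the perfect matching and the stable matching. This contradicts property 4.

*Case 2: $\mathcal R$ contains the dominant rule.* Suppose $M\in\mathcal R(G)$ is not dominant. By Theorem 4, it has an augmenting path $\rho$ without $(-,-)$ edges. Restrict to the vertices of $\rho$ and delete all edges not on $\rho$. In the resulting instance, $M\cap\rho$ is selected and is not dominant.

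Let $D$ be dominant in this instance. Corollary 2 gives $V(M\cap\rho)\subseteq V(D)$, and property 4 makes these sets equal. A matching in a path is determined by its vertex set. So $D=M\cap\rho$, a contradiction. ∎

**Proof of Claim 1.** The stated matching is stable in $H_1$, since each $v\in V(S)$ prefers $S(v)$ to $v'$. Any stable matching $S'$ of $H_1$ matches the same vertices. Hence $S'$ contains every edge $v'v''$, and its other edges join vertices of $V(S)$.

The edge $vv'$ does not block $S'$, so each $v\in V(S)$ has a partner in $S'$ at least as good as $S(v)$. An edge of $S'$ within $G_1$ that is not in $S$ would therefore block $S$. So there is no such edge. ∎

**Proof of Claim 2.** We first exhibit one dominant matching of $H$. Let $D^*$ consist of $D^+$, the edges $v'v''$ for $v\in V(D^+)$, and any dominant matching of $H_1$. Extend $\lambda$ by a 2-leveling of that last matching, and put $\lambda(z_0)=0$ and $\lambda(z_1)=1$.

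The edges inside $G_2$ and inside $H_1$ satisfy Definition 3. Every remaining edge has weight $0$ with respect to $D^*$. Such an edge joins two vertices of the same level, or is incident to the level 0 man $c_0$, or is incident to the level 1 woman $d_1$. In each case its inequality holds. Thus $D^*$ is dominant.

Let $N$ be any dominant matching of $H$, with 2-leveling $\mu$. By Corollary 2, $V(N)=V(D^*)$. So the anchors are unmatched in $N$, and $N$ contains $v'v''$ for every $v\in V(D^+)$. Edges at an unmatched vertex have nonnegative weight. Hence $\mu=0$ on the neighbors of $z_0$, and $\mu=1$ on the neighbors of $z_1$.

Suppose $(a,b)\in D^+\setminus N$ has $\lambda(a)=\lambda(b)=0$. The men $a$ and $a''$ are neighbors of $z_0$, so $\mu(a)=\mu(a'')=\mu(a')=0$. Therefore $(a,a')$ does not block $N$, and so $a$ prefers $N(a)$ to $a'$. Since $a'$ comes immediately after $b$ in his list, he prefers $N(a)$ to $b$. Thus $\mathrm{wt}_N(a,b)\le0$.

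On the other hand, Corollary 2 gives $\mathrm{wt}_N(a,b)=\mu(b)-\mu(a)=\mu(b)\ge0$. So $\mu(b)=0$ and $b$ prefers $a$ to $N(b)$. As $N(b)\ne b'$, she also prefers $b'$ to $N(b)$. Then $(b',b)$ blocks $N$, which forces $\mu(b)=1$. This is a contradiction.

The case of an edge of level 1 follows by exchanging men with women and level 0 with level 1. ∎

## 4 Beyond popular rules

The guards of Section 3 rely on there being only two levels. For Theorem 3, we need an instance that forces patterns in every Pareto optimal matching.

**Theorem 6.** *For all $k\ge1$ and $K\ge2k+2$, there is an instance $H$ in which every Pareto optimal matching $M$ satisfies at least one of the following.*

- (a) *$(H,M)$ contains every pattern $(G,O)$ in which $G$ has $2k+2$ vertices and $O$ is its unique perfect matching.*
- (b) *For some $\ell\in\{1,\dots,k\}$, $(H,M)$ contains every $\ell$-level pattern with at most $K$ vertices.*

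### 4.1 The instance $H$

Let $T=2(k+1)^2$. For $1\le i,j\le T$, put
$$x_j=3Kj,\qquad y_i=3K(T+1-i).$$
For $i\le j$, let $\Gamma_{ij}$ be the set of integer points in the union of three rectangles:

- the *core* $[1,x_j]\times[1,y_i]$;
- the *man's arm* $(x_j,x_j+K]\times(K,2K]$;
- the *woman's arm* $(K,2K]\times(y_i,y_i+K]$.

Since $x_j,y_i\ge3K$, we have
$$\Gamma_{ij}\ \text{contains all integer points of}\ [1,x_j+K]\times(K,2K]\ \text{and of}\ (K,2K]\times[1,y_i+K].\tag{$*$}$$

Let $q>K$ be a large prime and let $n=q^2$. The instance $H$ has $n$ men and $n$ women of each *type* $1,\dots,T$. A man of type $i$ and a woman of type $j$ are nonadjacent if $i>j$. If $i\le j$, they draw an element of $\Gamma_{ij}\cup\{\bot\}$ uniformly at random, independently of all other pairs.

The outcome $\bot$ means that there is no edge. The outcome $(\alpha,\beta)$ means that there is an edge, to which the man gives the *grade* $\alpha$ and the woman gives the grade $\beta$. Every vertex ranks its edges in decreasing order of grade, breaking ties arbitrarily.

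A *unit* is a single vertex or a man-woman pair. Its *shape* records the sides and types of its vertices. A *request* consists of:

- families $F_1,\dots,F_m$ of $q$ units each, where $m\le K$, all $mq$ units are disjoint, and the units within a family have the same shape;
- a prescribed outcome in $\Gamma_{ij}\cup\{\bot\}$ for each ordered pair $g\ne h$ such that the units of $F_g$ have a man of type $i$, the units of $F_h$ have a woman of type $j$, and $i\le j$.

The request is *met* if we can choose one unit from each family so that all prescribed outcomes occur between the chosen units.

**Lemma 4.** *For all sufficiently large primes $q$, with positive probability every request is met.*

*Proof.* Let $\Delta=1+\max|\Gamma_{ij}|$, which does not depend on $q$. Fix a request and index each family by $\mathbb Z_q$. For $(\sigma,\tau)\in\mathbb Z_q^2$, choose the unit with index $\sigma+\tau g$ from $F_g$, for $g=1,\dots,m$.

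Two of these $q^2$ choices agree in at most one family. So they involve disjoint sets of man-woman pairs between different units, and their successes are independent. Each succeeds with probability at least $\Delta^{-K^2}$. Thus the request fails with probability at most $\exp(-\Delta^{-K^2}q^2)$.

There are at most $K(Tn+1)^{2Kq}\Delta^{K^2}=\exp(O(q\log q))$ requests. The lemma follows by a union bound. ∎

Fix an instance $H$ in which every request is met, and let $M$ be any Pareto optimal matching of $H$.

The *units of $M$* are its edges and its unmatched vertices. We divide them into *classes*. An edge has class $(i,j,\alpha,\beta)$ if its man has type $i$, its woman has type $j$, and its grades are $(\alpha,\beta)$. The class of an unmatched vertex is given by its side and type.

A class is *heavy* if it has at least $Kq$ units, and *light* otherwise. The number of classes is bounded in terms of $k$ and $K$. So by choosing $q$ large enough at the outset, we ensure that
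$$\text{the light classes have fewer than $n$ units in total.}\tag{$**$}$$

**Lemma 5.** *Let $(G,N)$ be a pattern with at most $K$ vertices. Assign to each unit of $N$ a heavy class of the same sort (edge, unmatched man or unmatched woman). This gives a type to each vertex of $G$ and a pair of grades to each edge of $N$. Suppose the other edges of $G$ can be graded so that:*

- *an edge between a man of type $i$ and a woman of type $j$ has $i\le j$, and its grades are in $\Gamma_{ij}$;*
- *at every vertex, the grades strictly decrease along its preference list.*

*Then $(H,M)$ contains $(G,N)$.*

*Proof.* For each unit of $N$, take a family of $q$ units of $M$ from its class. The classes are heavy, so these families can be chosen disjoint. Prescribe the given grades for the edges of $G$ outside $N$, and prescribe $\bot$ for the non-edges with $i\le j$. This request is met. The restriction of $(H,M)$ to the chosen units is isomorphic to $(G,N)$. ∎

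### 4.2 The heavy classes

Call an edge class $(i,j,\alpha,\beta)$ *regular* if $(\alpha,\beta)$ is in the core and $\alpha,\beta\ge2K$.

**Lemma 6.** *Every heavy edge class is regular or has its grades in an arm. In particular, both its grades exceed $K$.*

*Proof.* Suppose a heavy class has $(\alpha,\beta)$ in the core with $\beta<2K$. By Lemma 5, there are two edges of $M$ in this class such that both cross pairs are edges with grades $(x_j+K,2K)$. Exchanging partners improves all four vertices, which contradicts Pareto optimality. If $\alpha<2K$, use the grades $(2K,y_i+K)$ instead. ∎

For edge classes $C=(i,j,\alpha,\beta)$ and $C'=(i',j',\alpha',\beta')$, write $C\to C'$ if
$$i\le j',\qquad \alpha+K\le x_{j'},\qquad \beta'+K\le y_i .$$
So a man of class $C$ and a woman of class $C'$ can both exceed their current grades by $K$ within the core of $\Gamma_{ij'}$.

**Lemma 7.** *We have $C\to C'$ in each of the following cases:*

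1. *$i<i'$ and $j<j'$;*
2. *both classes have their grades in the man's arm, and $j<j'$;*
3. *both classes have their grades in the woman's arm, and $i<i'$.*

*Proof.* Since $i\le j$ and $i'\le j'$, we have $i\le j'$ in all three cases. If $j<j'$, then $\alpha+K\le x_j+2K\le x_{j'}$. If $i<i'$, then $\beta'+K\le y_{i'}+2K\le y_i$. The remaining inequality is $\beta'+K\le3K\le y_i$ in case 2, and $\alpha+K\le3K\le x_{j'}$ in case 3. ∎

A *chain* is a sequence $C_0,\dots,C_k$ of heavy edge classes with $C_g\to C_h$ for all $g<h$.

In the next two lemmas, $r_v(w)$ is the position of $w$ in the list of $v$ in the pattern, counted from the bottom. So $1\le r_v(w)\le K-1$.

**Lemma 8.** *If there is a chain, then statement (a) of Theorem 6 holds.*

*Proof.* Let $O$ be the unique perfect matching of an instance $G$ on $2k+2$ vertices. There is no alternating cycle with respect to $O$. So its edges can be numbered $e_0,\dots,e_k$ in such a way that every other edge joins the man of some $e_g$ to the woman of some $e_h$ with $g<h$. Assign the class $C_g$ to $e_g$.

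Suppose a vertex $v$ gives the grade $\gamma$ to its partner. Let it give another neighbor $w$ the grade $\gamma+r_v(w)$ if it prefers $w$ to its partner, and the grade $r_v(w)$ otherwise. Since $\gamma>K$, these grades reproduce its list. Since $C_g\to C_h$ for $g<h$, every edge outside $O$ gets its grades in the appropriate core. Now apply Lemma 5. ∎

A *ladder of length $\ell\ge1$* consists of a heavy class of unmatched women of type $j_*$, a heavy class of unmatched men of type $i_*$, and heavy regular classes $C_h=(i_h,j_h,\alpha_h,\beta_h)$ for $0\le h<\ell$, such that
$$i_0\le j_*,\qquad i_*\le j_{\ell-1},\qquad\text{and}\qquad i_h<i_{h+1}\le j_h<j_{h+1}\ \text{ for } 0\le h<\ell-1 .$$

**Lemma 9.** *If there is a ladder of length $\ell$, then $(H,M)$ contains every $\ell$-level pattern with at most $K$ vertices.*

*Proof.* Let $(G,N)$ be such a pattern, with leveling $\lambda$. Assign the class $C_h$ to each edge of $N$ of level $h$. Assign the unmatched classes of the ladder to the unmatched vertices.

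Let $w$ be a neighbor of $v$ other than its partner. If $v$ is matched, with grade $\gamma$ for its partner, and prefers $w$ to that partner, then $v$ gives $w$ the grade $\gamma+r_v(w)$. In all other cases, $v$ gives $w$ the *low* grade $K+r_v(w)$. Low grades lie strictly between $K$ and $2K$, while $\gamma\ge2K$ by regularity. So these grades reproduce the list of $v$.

It remains to check the first condition of Lemma 5 for each edge $(a,b)\notin N$. Suppose first that both endpoints are matched, and let $g=\lambda(a)$ and $h=\lambda(b)$. Their types are $i_g$ and $j_h$. By Definition 3, $g\le h+1$.

- *$g<h$.* Lemma 7 gives $C_g\to C_h$. The grades are at most $\alpha_g+K$ and $\beta_h+K$, so they lie in the core.
- *$g=h$.* The edge does not block $N$, so one of its grades is low. The man's grade is at most $x_{j_h}+K$ and the woman's grade is at most $y_{i_h}+K$. By $(*)$, the pair lies in $\Gamma_{i_hj_h}$.
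- *$g=h+1$.* The votes are $(-,-)$, so both grades are low. We have $i_{h+1}\le j_h$, and the pair lies in the core.

Now suppose $b$ is unmatched. Then $\lambda(b)=0$ and $\mathrm{wt}_N(a,b)\ge0$. So $\lambda(a)=0$ and $a$ votes $-$; in particular, he is matched. Both grades are low, and the types satisfy $i_0\le j_*$.

Similarly, if $a$ is unmatched, then $b$ is matched, has level $\ell-1$, and votes $-$. Both grades are low, and $i_*\le j_{\ell-1}$. Thus Lemma 5 applies. ∎

### 4.3 Finding a chain or a ladder

**Lemma 10.** *There is a chain or a ladder.*

*Proof.* Assume that there is no chain. By Lemma 7, the heavy classes in the man's arm use at most $k$ values of $j$, and those in the woman's arm use at most $k$ values of $i$. Each type has $n$ vertices on each side. So at most $2kn$ edges of $M$ belong to heavy classes that are not regular.

Say that an edge or a class with types $(i,j)$ *crosses* $g$ if $i\le g<j$. For $1\le g\le T$, let $\chi(g)$ be the number of edges of $M$ that cross $g$. Let $U_A(g)$ and $U_B(g)$ be the numbers of unmatched men and unmatched women of type at most $g$.

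Each side has $gn$ vertices of type at most $g$, and the women among them have no neighbors of larger type. Therefore
$$\chi(g)=U_B(g)-U_A(g).\tag{1}$$
Let $U=U_A(T)=U_B(T)$.

*We first show that $U>(2k+1)n$.* Suppose not. Split the types into $k+1$ consecutive blocks of $2k+2$ types each, and consider a block whose last type is $g$.

The block has $(2k+2)n$ men. By (1), at most $U_A(g)+\chi(g)=U_B(g)\le U$ of them are unmatched or are matched to a woman of type larger than $g$. So at least $n$ edges of $M$ have both their types in the block. By $(**)$, one of these edges is in a heavy class. Taking one such class from each block gives a chain, by case 1 of Lemma 7. This is a contradiction.

*We now construct a ladder.* Since $U>n$, there are heavy classes of unmatched vertices on both sides. Let $j_*$ be the largest type of a heavy class of unmatched women. Let $i_*$ be the smallest type of a heavy class of unmatched men. If $i_*\le j_*$, then Lemma 5 gives an edge between two unmatched vertices, contradicting Pareto optimality. So $j_*<i_*$.

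Let $j_*\le g<i_*$. By (1),
$$\chi(g)=U-\big(U-U_B(g)\big)-U_A(g).$$
The two subtracted terms count the unmatched women of type larger than $g$ and the unmatched men of type at most $g$. All these vertices are in light classes. We also discard the edges in light classes that cross $g$. By $(**)$, more than $U-n>2kn$ edges that cross $g$ remain, and all are in heavy classes. Hence some heavy regular class crosses $g$.

Choose an inclusion-minimal family of heavy regular classes such that each $g$ with $j_*\le g<i_*$ is crossed by one of them. By minimality, none of their intervals $[i,j]$ contains another. So they can be ordered as $C_0,\dots,C_{\ell-1}$ with both endpoints strictly increasing.

Since $j_*$ and $i_*-1$ are crossed, we have $i_0\le j_*$ and $j_{\ell-1}\ge i_*$. By minimality, each class crosses some $g$ with $j_*\le g<i_*$, so $j_h>j_*$ and $i_h<i_*$ for all $h$. If $i_{h+1}>j_h$, then $g=j_h$ lies in this range and is crossed by no class in the family. Thus $i_{h+1}\le j_h$, and we have a ladder. ∎

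*Proof of Theorem 6.* A chain gives (a) by Lemma 8. A ladder of length $\ell\le k$ gives (b) by Lemma 9.

Suppose there is a ladder of length $\ell>k$. Let $G$ have $2k+2$ vertices and a unique perfect matching $O$. Any other matching of $G$ has an augmenting path with at most $k$ matched edges. So $\mathcal L_\ell(G)=\{O\}$ by Lemma 1, and Lemma 9 gives (a). ∎

*Proof of Theorem 3.* For each $K\ge2k+2$, take a matching selected by $\mathcal R$ in the instance of Theorem 6. By anonymity and consistency, $\mathcal R$ selects every pattern that it contains. Hence (a) fails, and (b) holds for some $\ell\le k$. One value of $\ell$ occurs for infinitely many $K$, and for this value $\mathcal R$ contains $\mathcal L_\ell$. ∎

*Proof of Corollary 1.* (i) A rule of factor below $k$ selects only Pareto optimal matchings, and it rejects $O_k$. By Theorem 3, it contains $\mathcal L_\ell$ for some $\ell\le k$. The rules $\mathcal L_1,\dots,\mathcal L_k$ have factor below $k$ by Lemma 2, and none contains another by Lemma 3. So they are exactly the minimal ones.

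(ii) The rule $\mathcal L_k$ meets the size bound by Lemma 1. For $\ell<k$, the rule $\mathcal L_\ell$ selects $I_{k-1}$, whose size is exactly $(k-1)/k$ times the maximum. So the level rule provided by (i) must be $\mathcal L_k$.

(iii) Restriction does not increase the unpopularity factor, since a rival matching on $X$ can be extended by the edges of $M$ outside $X$. So the patterns contained in the outputs of $f$ form an anonymous and consistent rule of factor below $k$. Now apply (i). ∎

**Conclusions and open problems.** We showed that the stable rule and the dominant rule are the two minimal anonymous and consistent popular rules. They are the first two members of the sequence $\mathcal L_1,\mathcal L_2,\dots$, which lists all minimal anonymous and consistent rules of bounded unpopularity factor.

We have not classified the minimal Pareto optimal rules that select every unique perfect matching. In particular, does every anonymous, consistent and Pareto optimal rule either contain some $\mathcal L_\ell$ or select a maximum matching in every instance?

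The instance in Theorem 5 has linear size, whereas the instance in Theorem 6 is far larger than the patterns that it forces. Given one $\ell$-level pattern for each $\ell\le k$, is there an instance of polynomial size in which every matching of unpopularity factor below $k$ contains one of them?
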